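# Trading off Rewards and Errors without Knowing the Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that values both cumulative reward and accurate estimates of all $K$ arms must decide when its estimates are good enough. With sample means, the variances answer this question. When the arms share an unknown structure, the learner needs the actual error of a biased estimator, and under a fixed uniform design, certifying that error costs as much as estimating $\sqrt K$ parameters. We show that a bandit learner can measure the $\ell_p$ error of *any* estimate at the cost of $d$ parameters, where $d$ is $1$ for $p<2$, $\log K$ for $p=2$, and $K^{1-2/p}$ for $p>2$. All three orders are optimal. As a consequence, for arbitrary nested models, one algorithm matches the best tradeoff of every model, up to a constant factor, a $\log K$ factor in the horizon, the cost of $d$ parameters, and the usual bandit regret. Against the best stopping time in hindsight of any black-box experiment, the leading factor can be made arbitrarily close to $e/(e-1)$. Neither this constant nor the cost of $d$ parameters can be improved.

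## 1 Introduction

We study multi-armed bandit (MAB) experiments whose participants should receive good treatments and whose designer wants to learn the value of every treatment. Erraqabi et al. (2017) expressed this goal as a weighted sum of reward and average estimation error. Their algorithm approaches the best static allocation when each arm is estimated by its sample mean. Later work gave fast rates for convex objectives of the allocation (Berthet and Perchet, 2017), Pareto frontiers (Simchi-Levi and Wang, 2023), and simple rate-optimal policies (Lin et al., 2026). Ma et al. (2026) characterized the tradeoff for linear functionals in several structured models. In these results the model is given.

In practice the model is seldom known. The experiment of Erraqabi et al., for instance, has 64 arms obtained by crossing five factors. If few factors matter, pooling data across arms gives the same accuracy with far less exploration. To benefit, the learner must notice that its estimate is already good, and this runs into the classical limits of adaptive confidence sets (Li, 1989; Baraud, 2004; Cai and Low, 2006; Robins and van der Vaart, 2006). Related limits constrain sequential estimation with assigned risk (Efromovich, 1995). Locatelli et al. (2019) allocate samples using adaptive confidence sets in matrix completion, a special model where such sets exist.

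Can the best tradeoff be reached for an *arbitrary* unknown structure? Work on adaptive detection suggests a route. Sampling random coordinates at several precisions detects a signal of normalized Euclidean norm $\epsilon$ with $\epsilon^{-2}$ pulls, up to polylogarithmic factors (Saad et al., 2023; Graf et al., 2025; see also Castro, 2014; Jamieson et al., 2016). The same idea underlies Levin's work investment strategy (see Berman et al., 2014) and multilevel Monte Carlo (Giles, 2015). Lee and Barber (2021) use repeated covariates for distribution-free inference, and Maiti et al. (2026) estimate a norm from adaptive linear queries. The detection bounds above do not settle whether a logarithm is needed, and these works do not consider the reward–error tradeoff.

We make four contributions. **1)** We determine, up to constants, how many pulls are needed to measure the $\ell_p$ error of an arbitrary estimate, for every $1\le p<\infty$ (Thm. 1). For $p=2$ exactly one logarithm is needed. This also yields honest confidence balls that adapt to all smoothness levels (Sect. 5). **2)** We give an algorithm that competes with the minimax tradeoff of each model in any nested family, including under the objective of Erraqabi et al. (Thm. 2). **3)** We stop any black-box experiment within a factor close to $e/(e-1)$ of the best stopping time in hindsight (Thm. 3). **4)** We prove that this constant and the cost of measuring the error are both unavoidable (Thm. 4).

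## 2 Rewards, Errors, and Models

An instance $\nu$ consists of $K\ge2$ distributions on $[0,1]$, with means $\mu_i$ and gaps $\Delta_i=\mu^*-\mu_i$, where $\mu^*=\max_i\mu_i$. Norms are normalized: $\|x\|_p=(\frac1K\sum_i|x_i|^p)^{1/p}$ for $1\le p<\infty$.

A *procedure with budget $N$* makes at most $N$ adaptive, possibly randomized pulls and returns $\hat\mu\in[0,1]^K$. We write $I_t$ and $X_t$ for its arms and rewards, and $G=\sum_t\Delta_{I_t}$ for its regret. A *learner* is a procedure that makes exactly $n$ pulls. Given a weight $\gamma>0$, the loss is either

$$
L_p=\mathbb E G+\gamma\,\mathbb E\|\hat\mu-\mu\|_p
\qquad\text{or}\qquad
L_\circ=\mathbb E G+\frac{\gamma}{K}\sum_{i=1}^K\sqrt{\mathbb E(\hat\mu_i-\mu_i)^2}.
$$

For $\gamma=n^{3/2}(1-w)/w$ we have $L_\circ=\frac nw(w\mu^*-f_w)$, where $f_w$ is the objective of Erraqabi et al., evaluated with the true error of $\hat\mu$. Jensen's inequality gives $L_1\le L_\circ$.

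We use two benchmarks. A *model* $\mathcal F$ is any set of instances, and its minimax loss is

$$
V_N(\mathcal F)=\inf_{\text{procedures with budget }N}\ \sup_{\nu\in\mathcal F}L_p .
$$

This benchmark optimizes both the allocation and the estimator, and it pays no regret after stopping.

An *explorer* is any algorithm that makes $N$ pulls and publishes an estimate $\theta_t\in[0,1]^K$ after $t$ pulls, for $t=0,\dots,N$. If $G_t$ is the regret of its first $t$ pulls, we set

$$
\mathrm{OPT}(\nu)=\mathbb E\min_{0\le t\le N}\Big\{G_t+\gamma\max_{t\le t'\le N}\|\theta_{t'}-\mu\|_p\Big\}.
$$

This oracle knows $\nu$ and the whole run. It stops at the best moment, is charged the error level sustained from then on, and afterwards plays the best arm.

Finally, for $x\ge1$ and $\epsilon\in(0,1]$, define

$$
d_p(x)=\begin{cases}1&p<2,\\ \log(ex)&p=2,\\ x^{1-2/p}&p>2,\end{cases}
\qquad
H(\epsilon)=\frac{d_p(\min\{K,\epsilon^{-p}\})}{\epsilon^2}.
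$$

Let $d=d_p(K)$, with $d=1$ for $L_\circ$, and

$$
\Psi=(d\gamma^2)^{1/3}+\gamma\sqrt{d/n},
\qquad\text{so that}\qquad
\frac{d\gamma^2}{\Psi^2}\le\min\{\Psi,n\}. \tag{1}
$$

Up to constants, $\Psi=\min_{0<m\le n}\{m+\gamma\sqrt{d/m}\}$, which is the loss of estimating $d$ parameters. Constants $c,C,C_0,\dots$ depend only on $p$ and on a tolerance $\eta\in(0,1/2]$. The values of $c$ and $C$ may change from line to line.

## 3 The AuditBalance Algorithm

**Why uniform validation fails.** Suppose that we check an estimate $\theta$ by spreading $m$ fresh pulls evenly over the arms. With Gaussian noise, an honest Euclidean ball then has radius at least of order $K^{1/4}/\sqrt m$, even if $\theta=\mu$ (Baraud, 2004). This is the error of a model with $\sqrt K$ parameters. Pulling a few random arms many times detects small errors shared by many arms, but misses large errors on rare arms. We therefore randomize the precision as well as the arm.

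**Auditing an estimate.** Fix a level $s\in(0,1]$ and set

$$
\kappa=\frac{\eta}{16},\quad
\bar u=\min\{1,2K^{1/p}s\},\quad
t_u=\Big\lceil\frac{\log(1/\kappa)}{2\kappa^2u^2}\Big\rceil,\quad
T=\max\Big\{t_{\kappa s},\Big\lceil\frac{p}{\kappa^2s^2}\Big\rceil\Big\}.
$$

A *probe* draws a uniform arm $I$ and an independent threshold $U\in[0,\bar u]$ with $\mathbb P(U\le u)=(u/\bar u)^p$. If $U<\kappa s$, it fails without pulling. Otherwise it pulls $I$ repeatedly. Let $Y_t$ be the average of the first $t$ rewards minus $\theta_I$. The probe fails at the first $t\in[t_U,T]$ with $|Y_t|\le U$, and it succeeds after $T$ pulls if there is no such $t$.

$\mathrm{Test}(\theta,s)$ runs $M=\lceil C(\bar u/s)^p\rceil$ independent probes. It answers *large* if more than $M((1+2\kappa)s/\bar u)^p$ succeed, and *small* otherwise. It also halts and answers *large* if its number of pulls is about to exceed $C'H(s)$. Both constants are fixed in the proof of Lem. 1.

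$\mathrm{Audit}(\theta,\epsilon)$ returns $\hat r=0$ if $\epsilon\ge1$. Otherwise it sets $s_j=(1+8\kappa)^j\epsilon/3$ for $j\ge0$, and at each level $s_j<1$ it takes a majority vote over $17(j+1)$ tests. It returns as $\hat r$ the greatest level voted *large*, or $0$ if there is none.

**Measuring the regret.** Both learners below begin with a pilot run of MOSS (Audibert and Bubeck, 2009) and record its average reward $v$. Each later exploration pull is *charged* $v-X_t$, an observable substitute for its gap.

**Choosing among models.** Let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ be a finite chain of models. Put $\Lambda=\lceil\log_2K\rceil$ and $n'=\lfloor n/(12\Lambda)\rfloor$. AuditBalance (Fig. 1) applies the doubling trick to a guess of the loss, with audits at tolerance $\eta=1/2$.

> 1. Run the pilot for $\lfloor n/4\rfloor$ rounds.
> 2. For $k=1,\dots,\Lambda$, let $B_k=2^k(C_1\Psi+\sqrt n)$.
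>    - Take the largest model with $V_{n'}(\mathcal F_j)<B_k$, and a procedure with budget $n'$ whose loss on that model is at most $B_k$. If there is no such model, skip the stage.
>    - (**exploring**) Run the procedure afresh. Abandon the stage as soon as its total charge exceeds $10B_k$.
>    - (**auditing**) If the procedure returns $\theta$, compute $\hat r=\mathrm{Audit}(\theta,B_k/\gamma)$. If $\gamma\hat r\le16B_k$, set $\hat\mu=\theta$ and go to line 4.
> 3. Pull each arm $\lfloor\min\{\Psi,n\}/(4K)\rfloor$ times. Let $\hat\mu$ be the sample means, or $0$ if there are no samples.
> 4. Run MOSS afresh for the remaining rounds and return $\hat\mu$.

*Figure 1: The AuditBalance algorithm.*

For $L_\circ$, we run three independent copies with $p=1$, horizon $\lfloor n/3\rfloor$, and the same $n'$, and return their coordinatewise median.

**Stopping a black box.** A single explorer never has to be restarted, which allows a sharper rule. AuditStop runs the pilot for $\lfloor\eta n/2\rfloor$ rounds and sets $B_k=(1+\eta)^kC_2\Psi$ for $k\ge0$. It then runs the explorer, which sees only its own pulls.

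Checkpoint $k$ is the first time $n_k$ at which the explorer's total charge reaches $B_k$, with $n_k=N$ if this never happens. There the learner computes

$$
y_k=\gamma\,\mathrm{Audit}\big(\theta_{n_k},\,(1+\eta)^{k/4}B_0/\gamma\big),\qquad z_k=\min_{i\le k}y_i .
$$

Let $Q$ be an independent draw from the density $e^u/(e-1)$ on $[0,1]$. Exploration ends at checkpoint

$$
\tau=\min\Big\{k:\ \sum_{i=0}^k\frac{B_{i+1}-B_i}{z_i}\ge Q\Big\},\qquad\text{with } 1/0=\infty. \tag{2}
$$

The learner runs MOSS for the remaining rounds and returns an audited estimate attaining $z_\tau$. Rule (2) is randomized ski rental (Karlin et al., 1994) with a varying price (Chawla et al., 2020), in the form used by Ma and Tzamos (2023). In those works the price is observed, whereas here it is an unobserved estimation error.

## 4 Theoretical Guarantees

We rely on two standard facts.

**Proposition 1.** *(i) With horizon $t$, MOSS has expected regret at most $49\sqrt{Kt}$ (Audibert and Bubeck, 2009).*

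*(ii) Let $D_t$ be the centered average of the first $t$ terms of an i.i.d. sequence in $[0,1]$. For $x>0$, $\mathbb P(\exists t\ge t_0:D_t\ge x)\le e^{-2t_0x^2}$, and likewise for $-D_t$. Moreover $(\mathbb E|D_t|^p)^{1/p}\le\sqrt{p/t}$.*

The tail bound is the maximal form of Hoeffding's inequality. The first lemma shows that a test separates errors that differ by a small factor.

**Lemma 1.** *Let $r=\|\theta-\mu\|_p$. $\mathrm{Test}(\theta,s)$ uses at most $CH(s)$ pulls. With probability at least $3/4$, it answers small if $r\le s$, and large if $r\ge(1+8\kappa)s$.*

The next lemma drives the lower bounds. It says that the costs of detecting errors at different scales add up, however the pulls are chosen.

**Lemma 2.** *For $j=1,\dots,J$, let $0<a_j\le1/8$ with $a_{j+1}\ge4a_j$, and let $0<\pi_j\le1/2$ with $\sum_j\pi_j\le1$. Consider an algorithm that makes at most $m$ pulls of Bernoulli arms. Let $P_0$ be the law of its history when all means are $1/2$. Let $P_j$ be the law when each mean is independently raised to $1/2+a_j$ with probability $\pi_j$. Then*

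$$
\sum_{j=1}^J\frac{\mathrm{KL}(P_0\|P_j)}{\pi_ja_j^2}\le500\,m .
$$

The third lemma is the known guarantee for rule (2). We include its short proof.

**Lemma 3.** *For fixed sequences $0\le B_0<B_1<\cdots\to\infty$ and $z_0\ge z_1\ge\cdots\ge0$, we have $\mathbb E[B_\tau+z_\tau]\le\frac e{e-1}\min_k(B_k+z_k)$.*

We now state the main results.

**Theorem 1 (measuring the error).** *Let $K\ge1$ and $1\le p<\infty$.*

*(a) For every instance, every $\theta\in[0,1]^K$, and every $\epsilon\in(0,1]$, $\mathrm{Audit}(\theta,\epsilon)$ uses at most $C_0H(\epsilon)$ pulls. With $r=\|\theta-\mu\|_p$, the excess $\xi=(|\hat r-r|-\eta r)_+$ satisfies $\mathbb E\xi^2\le\epsilon^2$.*

*(b) For $\epsilon\le1/8$, there is a finite set $\mathcal U$ of vectors with $\epsilon\le\|u-\frac12\mathbf 1\|_p\le3\epsilon$ such that the following holds. Any test of $\mu=\frac12\mathbf 1$ against $\mu\in\mathcal U$ that makes at most $m$ pulls of Bernoulli arms, and errs with probability at most $1/4$ on each of these instances, has $m\ge cH(\epsilon)$.*

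Comparing $\mathrm{Audit}(\frac12\mathbf 1,\epsilon/8)$ with $\epsilon/4$ gives such a test, so (a) is optimal.

**Theorem 2 (unknown model).** *Let $p\in[1,\infty)\cup\{\circ\}$. For every finite chain of models, every $j$, and every $\nu\in\mathcal F_j$, AuditBalance satisfies*

$$
L_p\le C\big(V_{n'}(\mathcal F_j)+\Psi+\sqrt{Kn}\big).
$$

**Theorem 3 (black-box explorer).** *Let $p\in[1,\infty)$. For every explorer with $N\le(1-\eta)n$ and every instance $\nu$, AuditStop satisfies*

$$
L_p\le(1+7\eta)\frac{e}{e-1}\,\mathrm{OPT}(\nu)+C\big(\Psi+\sqrt{Kn}\big).
$$

**Theorem 4 (both prices are necessary).**

*(a) Fix $p\in[1,\infty)\cup\{\circ\}$ and $A\ge1$. There is $c_A>0$, depending only on $p$ and $A$, with the following property. For every $K\ge2$, every sufficiently large $\gamma$, and every $n$ with $n'\ge(d\gamma^2)^{1/3}$, there are models $\mathcal F_1\subset\mathcal F_2$ such that every learner has*

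$$
L_p>A\,V_{n'}(\mathcal F_j)+c_A(d\gamma^2)^{1/3}\quad\text{for some }j\text{ and }\nu\in\mathcal F_j .
$$

*(b) Fix $p\in[1,\infty)$, $0<A<e/(e-1)$, and $A'<\infty$. There are $K,n,\gamma$, a finite chain of models, and an explorer with $N\le n/2$ such that no learner satisfies*

$$
L_p\le A\,V_{n'}(\mathcal F_j)+A'(\Psi+\sqrt{Kn})\quad\text{for all }j\text{ and }\nu\in\mathcal F_j .
$$

*The same is true with $\mathrm{OPT}(\nu)$ in place of $V_{n'}(\mathcal F_j)$.*

**Remark 1 (dependence on $n$).** The term $\sqrt{Kn}$ pays for finding a good arm. For fixed $K$ and $w\in(0,1)$ it is of lower order, since $\Psi$ grows linearly in $n$. The smaller budget $n'$ in Thm. 2 has no effect when a near-minimax procedure stops exploring within $n'$ pulls. In Thm. 3, only a fraction $\eta$ of the horizon is lost.

**Remark 2 (dependence on the error).** Under the average error chosen by Erraqabi et al., the additive price of not knowing the model is that of a *single* parameter. It is that of $\log K$ parameters under the Euclidean error, and of a power of $K$ for $p>2$. By Thm. 4(a), these differences belong to the problem and not to our algorithm.

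**Remark 3 (dependence on the models).** The constant in Thm. 2 does not depend on the number of models, and the models need not be linear or convex. Erraqabi et al. obtained vanishing regret against their benchmark. Thm. 4(a) rules this out when the model is unknown: for fixed $K$ and $w$ close enough to $1$, the worst-case shortfall in $f_w$ stays bounded away from zero as $n$ grows, even with two nested models.

**Remark 4 (proofs).** The lemmas are proved in App. A and the theorems in Apps. B–D. The lower bound in Thm. 1 uses only Bernoulli arms. The instances in Thm. 4 use rewards whose exact values carry information, as the setting allows.

## 5 Examples

### 5.1 Factorial Experiments

Identify the arms with $\{\pm1\}^{\log_2K}$. Let $\mathcal F_j$ contain the instances whose mean vector has at most $j$ nonzero Walsh coefficients, that is, at most $j$ active effects. Pulling every arm $N/K$ times and thresholding the empirical coefficients gives $\mathbb E\|\hat\mu-\mu\|_2^2\le Cj\log K/N$, by the argument of Donoho and Johnstone (1994). Hence, for $L_\circ$ or $p\le2$, and whenever $n'\ge K+(j\gamma^2\log K)^{1/3}$, Thm. 2 gives a loss of at most

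$$
C\big((j\gamma^2\log K)^{1/3}+\sqrt{Kn}\big)
$$

without knowledge of $j$.

For comparison, a static allocation $(T_i)$ with sample means has $L_\circ=\sum_i\big(\Delta_iT_i+\gamma\sigma_i/(K\sqrt{T_i})\big)$. If half of the arms have gaps and standard deviations $\sigma_i$ bounded away from zero, this is at least of order $(K\gamma^2)^{1/3}$. The leading term thus improves on the static oracle by a factor of order $(K/(j\log K))^{1/3}$.

### 5.2 Adaptive Confidence Balls

The proof of Thm. 1(a) applies unchanged when the arms form an arbitrary probability space, with $K=\infty$ and $\bar u=1$. Let $f$ be any regression function with responses in $[0,1]$, and let $\hat f$ be any estimate. With $m\ge2$ further queries, we can audit $\hat f$ in $L_2$ at accuracy $\epsilon=C\sqrt{\log m/m}$.

Take the ball around $\hat f$ of radius $(\hat r+\epsilon/\sqrt\delta)/(1-\eta)$. By Markov's inequality, with probability at least $1-\delta$ it contains $f$ and its radius is at most

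$$
\frac{1+\eta}{1-\eta}\,\|\hat f-f\|_2+C\sqrt{\frac{\log m}{\delta m}} .
$$

The last term is of smaller order than every Sobolev minimax rate. Centered at a rate-adaptive estimator, the ball is therefore honest over all such $f$ and adapts to every smoothness level. The impossibility results cited in Sect. 1 concern designs fixed in advance, and they do not extend to designs that the experimenter controls.

## 6 Conclusions

A bandit learner can measure its own estimation error at a cost that we determined up to constants. This lets it balance rewards and errors under arbitrary unknown structure, with an optimal additive price and, for a black-box explorer, an optimal leading constant.

Three questions remain open. **1)** We do not know whether Thm. 2 needs the logarithmic reduction of the budget. **2)** Its best leading constant is at least $e/(e-1)$ for $L_p$, and it may be larger because different models can require different designs. **3)** Our reduction for $L_\circ$ loses a constant factor, so the sharp analogue of Thm. 3 for that loss is unknown.

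## A Technical Lemmas

*Proof of Lemma 1.* Let $g=\mu-\theta$, and let $\beta$ be the success probability of a probe. We draw all $T$ rewards of arm $I$ in advance, so that $Y_T$ is always defined and independent of $U$.

**Step 1 (small error).** Success implies $U<|Y_T|$. If $r\le s$, Minkowski's inequality and Prop. 1 give

$$
\beta\le\frac{\mathbb E|Y_T|^p}{\bar u^p}\le\Big(\frac{r+\sqrt{p/T}}{\bar u}\Big)^p\le\Big(\frac{(1+\kappa)s}{\bar u}\Big)^p .
$$

**Step 2 (large error).** Suppose $r\ge(1+8\kappa)s$, and let $\tilde g_i=\min\{|g_i|,\bar u\}$. If no coordinate is truncated, then $\|\tilde g\|_p=r$. Otherwise $\bar u<1$, so $\bar u=2K^{1/p}s$ and $\|\tilde g\|_p\ge2s$. In both cases $\|\tilde g\|_p\ge(1+8\kappa)s$.

On the event $\kappa s\le U<(1-\kappa)\tilde g_I$ we have $|g_I|-U\ge\kappa U$. By Prop. 1, the probe then fails with conditional probability at most $e^{-2t_U\kappa^2U^2}\le\kappa$. Therefore

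$$
\beta\ge(1-\kappa)\Big[\big((1-\kappa)(1+8\kappa)\big)^p-\kappa^p\Big]\Big(\frac s{\bar u}\Big)^p\ge\Big(\frac{(1+3\kappa)s}{\bar u}\Big)^p .
$$

The last step uses $x^p-y^p\ge(x-y)^p$ for $x\ge y\ge0$, and $\kappa\le1/8$.

The number of successes is binomial. Taking the constant in $M$ large enough, Chebyshev's inequality shows that the test without its cap errs with probability at most $1/8$ in either case.

**Step 3 (number of pulls).** Suppose $r\le s$. If $|g_I|\le U/2$, the conditional expected length of the probe is at most

$$
t_U+\sum_{t\ge t_U}2e^{-tU^2/2}\le C/U^2 .
$$

The event $U<2|g_I|$ has probability at most $(2s/\bar u)^p$, and no probe is longer than $T\le C/s^2$. Since $M\le C(\bar u/s)^p$, the expected total number of pulls is at most

$$
\frac{C}{s^p}\int_{\kappa s}^{\bar u}u^{p-3}\,du+\frac C{s^2}
=\frac C{s^2}\Big(1+\int_\kappa^{\bar u/s}x^{p-3}\,dx\Big)\le CH(s).
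$$

Here we used $(\bar u/s)^p\le2^p\min\{K,s^{-p}\}$. Set the cap at eight times this bound. It adds at most $1/8$ to the error probability when $r\le s$, and it cannot cause an error when $r\ge(1+8\kappa)s$. ∎

*Proof of Lemma 2.* If arm $i$ has produced $S_i$ ones and $F_i$ zeros, let $W_{ij}=(1+2a_j)^{S_i}(1-2a_j)^{F_i}$. Under $P_0$ this is a martingale with mean one. At the end of the run, $dP_j/dP_0=\prod_i(1-\pi_j+\pi_jW_{ij})$. Hence

$$
\mathrm{KL}(P_0\|P_j)=\sum_i\mathbb E_0\,\psi_j(W_{ij}),\qquad
\psi_j(x)=\pi_j(x-1)-\log(1-\pi_j+\pi_jx).
$$

**Step 1 (two potentials).** Let $\chi(x)=x-1-\log x$. Let $h$ be the continuously differentiable function that vanishes on $[0,4]$ and has $h''=\mathbb I_{[4,5]}$ almost everywhere. We claim that

$$
\psi_j\le100\pi_j^2\chi+\pi_jh .
$$

Both $\psi_j$ and $\chi$ vanish at $1$ together with their derivatives, and $\psi_j''\le4\pi_j^2\le100\pi_j^2\chi''$ on $(0,5]$. This proves the claim on $(0,5]$. For $x\ge5$ we have $\psi_j'\le\pi_j=\pi_jh'$ and $\chi'\ge0$, so the claim holds there too.

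**Step 2 (one pull).** Under $P_0$, a pull of arm $i$ multiplies $W=W_{ij}$ by $1\pm2a_j$ with equal probability. The expected increase of $\chi(W)$ is $-\frac12\log(1-4a_j^2)\le3a_j^2$.

The expected increase of $h(W)$ is zero unless $[(1-2a_j)W,(1+2a_j)W]$ meets $[4,5]$. That requires $W\in[3,7]$, and the increase is then at most $\frac12(2a_jW)^2\le98a_j^2$. Summing over pulls,

$$
\frac{\mathrm{KL}(P_0\|P_j)}{\pi_ja_j^2}\le\mathbb E_0\sum_t\Big(300\pi_j+98\,\mathbb I\{W_{I_tj}\in[3,7]\text{ before pull }t\}\Big). \tag{3}
$$

**Step 3 (at most two active scales).** Fix an arm and a time. Let $y=S_i-F_i$, $t=S_i+F_i$, and $\vartheta_j=\operatorname{artanh}(2a_j)<1$. Then

$$
\log W_{ij}=y\vartheta_j-t\log\cosh\vartheta_j,\qquad
\vartheta_j^2/3\le\log\cosh\vartheta_j\le\vartheta_j^2/2 .
$$

By convexity, $\vartheta_{j+1}\ge4\vartheta_j$. Suppose that three indices $j<k<l$ all have their ratio in $[3,7]$. From $\log W_{il}>0$ we get $t\vartheta_l<3y$, so $y>0$ and $t\vartheta_k<3y/4$. Consequently

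$$
\log W_{ik}\ge\tfrac58\,y\vartheta_k\ge\tfrac52\,y\vartheta_j\ge\tfrac52\log W_{ij}\ge\tfrac52\log3>\log7,
$$

which is a contradiction. Summing (3) over $j$ therefore gives at most $(300+196)m$. ∎

*Proof of Lemma 3.* Write $\tau(u)$ for the stopping index when $Q=u$, and set $x(u)=B_0+\int_0^uz_{\tau(u')}\,du'$. The interval on which $\tau=i$ contributes at most $B_{i+1}-B_i$ to this integral, with equality if $i<\tau(u)$. Thus $B_{\tau(u)}\le x(u)$.

For any $k$, the set where $\tau<k$ contributes at most $B_k-B_0$, and elsewhere the integrand is at most $z_k$. Thus $x(1)\le B_k+z_k$. Finally,

$$
\mathbb E[B_\tau+z_\tau]\le\int_0^1\big(x(u)+x'(u)\big)\frac{e^u}{e-1}\,du=\frac{e\,x(1)-B_0}{e-1}. \qquad∎
$$

## B Proof of Theorem 1

**Step 1 (accuracy).** Call vote $j$ *wrong* if it is *large* while $r\le s_j$, or *small* while $r\ge s_{j+1}$. By Lem. 1 and Hoeffding's inequality, this has probability at most $e^{-17(j+1)/8}\le8^{-j-1}$. There are three cases.

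- If $\hat r>r$, then $\hat r=s_j$ for a wrong vote $j$, and $\xi\le s_j$.
- If $\hat r\le r<s_1$, then $\xi\le2s_0$.
- If $\hat r\le r$ and $s_{j+1}\le r<s_{j+2}$, then either vote $j$ is wrong and $\xi\le4s_j$, or $\hat r\ge s_j\ge(1-16\kappa)r$ and $\xi=0$.

Since $s_j\le2^js_0$, we obtain

$$
\mathbb E\xi^2\le4s_0^2+16s_0^2\sum_{j\ge0}4^j8^{-j-1}=8s_0^2\le\epsilon^2 .
$$

**Step 2 (cost).** The number of pulls is at most $CH(s_0)\sum_j(j+1)(1+8\kappa)^{-2j}\le C_0H(\epsilon)$. For $\epsilon\ge1$ there are no pulls and $\xi\le1$. This proves (a). In particular, for every $\epsilon>0$,

$$
\mathrm{Audit}(\theta,\epsilon)\text{ uses at most }C_0d/\epsilon^2\text{ pulls, and }\mathbb E\xi^2\le\epsilon^2. \tag{4}
$$

**Step 3 (lower bound).** Let $a_j=4^j\epsilon$ and $\pi_j=(2\cdot4^{-j})^p$. Let $J$ be the largest $j\ge1$ with $a_j\le1/8$ and $K\pi_j\ge32$, or $0$ if there is none. Maximality gives

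$$
4^{Jp}\ge c\min\{K,\epsilon^{-p}\}. \tag{5}
$$

Let $\mathcal U$ consist of the vectors in $\bigcup_{j=0}^J\{\frac12,\frac12+a_j\}^K$ whose distance from $\frac12\mathbf 1$ lies in $[\epsilon,3\epsilon]$.

The vector $(\frac12+\epsilon)\mathbf 1$ belongs to $\mathcal U$, and the divergence between the null history and its history is at most $3\epsilon^2m$. Pinsker's inequality gives $m\ge1/(6\epsilon^2)$. By (5), this proves (b) when $J=0$.

Now let $1\le j\le J$. By Chebyshev's inequality, the prior defining $P_j$ raises between $K\pi_j/2$ and $3K\pi_j/2$ arms with probability at least $7/8$, and the mean vector then lies in $\mathcal U$. So the test accepts the null with probability at most $3/8$ under $P_j$, and at least $3/4$ under $P_0$. Pinsker's inequality gives $\mathrm{KL}(P_0\|P_j)\ge1/4$. By Lem. 2 and (5),

$$
m\ge\frac1{2000}\sum_{j=1}^J\frac1{\pi_ja_j^2}=\frac{2^{-p}}{2000\,\epsilon^2}\sum_{j=1}^J4^{j(p-2)}\ge cH(\epsilon).\qquad∎
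$$

## C Proofs of Theorems 2 and 3

**Sketch of the proof.** The charges track the regret and the audits track the error, so both parts of the loss become observable. As more regret is spent, coarser audits suffice. Their costs therefore form a geometric series whose sum is at most $\Psi$.

Every learner has loss at most $n+\gamma$, so both theorems are immediate when $n$ is below a constant. We may therefore assume that the pilot has length $n_0\ge cn$. By Prop. 1,

$$
n\,\mathbb E|v-\mu^*|\le n\Big(49\sqrt{K/n_0}+\frac1{2\sqrt{n_0}}\Big)\le C\sqrt{Kn}. \tag{6}
$$

The charge of the first $t$ pulls of a procedure or explorer is

$$
\hat G_t=G_t+t(v-\mu^*)-M_t, \tag{7}
$$

where $M_t=\sum_{i\le t}(X_i-\mu_{I_i})$ is a martingale with variance at most $n/4$.

*Proof of Theorem 2.* We first treat $p\in[1,\infty)$. The only property of $n'$ that we use is $4\Lambda n'\le n$.

**Step 1 (budget).** Take $C_1=2\sqrt{C_0}$. By (1) and (4), all audits together use at most $C_0\sum_kd\gamma^2/B_k^2\le\min\{\Psi,n\}/4$ pulls. The pilot, the exploration stages together, and line 3 each use at most $n/4$ pulls. The algorithm thus fits in the horizon.

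**Step 2 (acceptance).** Condition on the pilot. Extend the formula for $B_k$ to all $k\ge1$, and let $k_0$ be the first index with

$$
B_{k_0}>\max\{V_{n'}(\mathcal F_j),\ n|v-\mu^*|\}.
$$

Consider a stage $k\in[k_0,\Lambda]$ that is reached. Since the models are nested, its procedure has loss at most $B_k$ on $\nu$. Imagine running it to completion and auditing its output, whose error we call $r$. Given the past, Markov's inequality, Doob's inequality, and (4) show that the events

$$
G+\gamma r\le8B_k,\qquad \max_t|M_t|\le B_k,\qquad \gamma\xi\le4B_k
$$

fail with probabilities at most $1/8$, $1/16$, and $1/16$. When all three hold, (7) keeps the charge at most $10B_k$, and $\gamma\hat r\le\frac32\gamma r+\gamma\xi\le16B_k$. The stage therefore accepts with conditional probability at least $3/4$.

Let $k^*$ be the accepting stage, or $\Lambda+1$ if there is none. Then $\mathbb E[B_{k^*}\mid v]\le B_{k_0}\sum_{i\ge0}2^i4^{-i}=2B_{k_0}$. By (6),

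$$
\mathbb EB_{k^*}\le C\big(V_{n'}(\mathcal F_j)+\Psi+\sqrt{Kn}\big). \tag{8}
$$

**Step 3 (regret).** Stage $k$ has total charge at most $10B_k+1\le11B_k$. The stopped martingales in (7) have mean zero, so exploration has expected regret at most $22\,\mathbb EB_{k^*}+C\sqrt{Kn}$. The audits and line 3 add at most $\Psi$, and the two runs of MOSS add at most $98\sqrt{Kn}$.

**Step 4 (error).** Let $\xi_k$ be the excess of the audit at stage $k$, or zero if there is no such audit. An estimate accepted at stage $k$ has $\gamma r\le32B_k+2\gamma\xi_k$. Applying (4) conditionally on the past,

$$
\sum_k\gamma\,\mathbb E\xi_k\le\sum_kB_k\,\mathbb P(k^*\ge k)\le2\,\mathbb EB_{k^*}.
$$

If line 3 is reached, put $m=\min\{\Psi,n\}/4$. The conditional expected error is at most $\sqrt{2pK/m}$, by Prop. 1 if $m\ge K$ and trivially otherwise. By (1), $\gamma\sqrt{2pK/m}\le\sqrt{8pK}\,\Psi\le CB_{\Lambda+1}$. Hence $\gamma\,\mathbb E\|\hat\mu-\mu\|_p\le C\,\mathbb EB_{k^*}$. Together with Step 3 and (8), this proves the bound.

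**Step 5 (the loss $L_\circ$).** We have $4\Lambda n'\le\lfloor n/3\rfloor$, so the preceding steps apply to each of the three copies. Let $e_1,e_2,e_3$ be their errors on one arm, which are i.i.d. At least two of them are as large in absolute value as their median. Therefore

$$
\mathbb E\,\mathrm{med}(e_1,e_2,e_3)^2\le\sum_{a<b}\mathbb E|e_a||e_b|=3(\mathbb E|e_1|)^2 .
$$

Thus $L_\circ$ is at most three times the $L_1$ loss of one copy, plus $2$ for leftover rounds. Since $L_1\le L_\circ$, the minimax value for $L_1$ is at most that for $L_\circ$, and the bound follows. ∎

*Proof of Theorem 3.* Generate the pilot, the explorer's whole run, and the audits at all checkpoints in advance. These are independent of $Q$.

**Step 1 (budget).** By (1) and (4), the audits use at most

$$
\frac{C_0d\gamma^2}{B_0^2}\sum_{k\ge0}(1+\eta)^{-k/2}\le\frac\eta2\min\{\Psi,n\}
$$

pulls when $C_2$ is large enough. The algorithm thus fits in the horizon. The audits and the two runs of MOSS have expected regret at most $\Psi+98\sqrt{Kn}$.

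**Step 2 (observed and true loss).** Let $Z=\max_{t\le N}|\hat G_t-G_t|$. By (6), (7), and Doob's inequality, $\mathbb EZ\le C\sqrt{Kn}$.

Let $r_k=\|\theta_{n_k}-\mu\|_p$, let $\xi_k$ be the excess of audit $k$, and set $\Gamma=\sum_k(\gamma\xi_k-\eta B_k)_+$. Using $(x-a)_+\le x^2/(4a)$ and (4),

$$
\mathbb E\Gamma\le\frac{B_0}{4\eta}\sum_{k\ge0}(1+\eta)^{-k/2}\le C\Psi .
$$

For all $k$ simultaneously,

$$
|y_k-\gamma r_k|\le\eta\gamma r_k+\eta B_k+\Gamma. \tag{9}
$$

**Step 3 (the learner).** A pull is charged at most $1$, so $G_{n_\tau}\le B_\tau+1+Z$. The returned estimate comes from a checkpoint $i\le\tau$ with $y_i=z_\tau$. By (9),

$$
G_{n_\tau}+\gamma r_i\le\frac{B_\tau+z_\tau+\Gamma}{1-\eta}+1+Z .
$$

**Step 4 (the oracle).** Fix $t\le N$, and let $k$ be the first index with $B_k>G_t+Z$. Then $B_k\le B_0+(1+\eta)(G_t+Z)$. The charge stays below $B_k$ up to time $t$, so $n_k\ge t$. By (9),

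$$
B_k+z_k\le(1+\eta)^2\Big(G_t+\gamma\max_{t\le t'\le N}\|\theta_{t'}-\mu\|_p+Z+B_0\Big)+\Gamma .
$$

This holds for every $t$. Apply Lem. 3 conditionally on everything except $Q$, combine it with Step 3, and take expectations. The theorem follows because $(1+\eta)^2/(1-\eta)\le1+7\eta$. ∎

## D Proof of Theorem 4

In both constructions, a *control* arm always pays $1$. We call the other arms *ordinary*.

*Proof of (a).* For $L_\circ$, all norms below are taken with $p=1$.

**Step 1 (parameters).** Apply Thm. 1(b) to the $K-1$ ordinary arms. There is $c_0\in(0,1]$, depending only on $p$, such that for every $\epsilon\le1/(8K)$, no test with at most $m=c_0d/\epsilon^2$ pulls separates $\frac12\mathbf 1$ from $\mathcal U$ with error probability at most $1/4$.

Set $\lambda=2\log(2048A)$ and $\rho=1/(8m)$, and choose $\epsilon$ so that $\gamma\epsilon=2^{13}A\lambda m$. Then

$$
m^3=\frac{c_0\,d\gamma^2}{(2^{13}A\lambda)^2},\qquad 16\lambda m\le(d\gamma^2)^{1/3}\le n' .
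$$

For large $\gamma$ we have $\epsilon\le1/(8K)$ and $\rho\le\epsilon/4$.

**Step 2 (models).** Let $\mathcal F_1=\{\nu^0\}$, where all ordinary arms are Bernoulli$(1/2)$. Then $V_{n'}(\mathcal F_1)=0$.

Give each $u\in\mathcal U$ a distinct label in $(0,1)$. In the instance $\nu^u$, ordinary arm $i$ pays this label with probability $\rho$, and otherwise pays a Bernoulli$(u_i)$ reward. Let $\mathcal F_2$ consist of $\nu^0$ and all the $\nu^u$. Their mean vectors satisfy $\epsilon/4\le\|\mu^u-\mu^0\|_p\le4\epsilon$.

Consider the procedure that pulls an ordinary arm $\lceil\lambda/\rho\rceil\le16\lambda m$ times. It returns $\mu^u$ if it sees the label of $u$, and $\mu^0$ otherwise. Under $\nu^u$ it misses the label with probability at most $e^{-\lambda}$. For either type of loss,

$$
V_{n'}(\mathcal F_2)\le16\lambda m+4\gamma\epsilon e^{-\lambda/2}=\frac{\gamma\epsilon}{256A}.
$$

**Step 3 (reduction to testing).** Suppose that a learner has loss at most $AV_{n'}(\mathcal F_j)+m/16$ on $\mathcal F_j$ for $j=1,2$. Its loss on $\mathcal F_2$ is then at most $\gamma\epsilon/128$, so $\|\hat\mu-\mu\|_p\ge\epsilon/8$ with probability at most $1/16$. Under $\nu^0$ it makes at most $m/8$ ordinary pulls in expectation, and so more than $m$ with probability at most $1/8$.

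Run this learner on Bernoulli ordinary arms, simulating the control arm and halting before the number of ordinary pulls exceeds $m$. Accept the null if the learner finishes and $\|\hat\mu-\mu^0\|_p<\epsilon/8$.

Under the null, this test errs with probability at most $3/16$. Under $u$, couple the run with a run on $\nu^u$. A label appears within $m$ ordinary pulls with probability at most $\rho m=1/8$. If none appears, acceptance implies $\|\hat\mu-\mu^u\|_p>\epsilon/8$. The error probability is again at most $3/16$, which contradicts Step 1. Since $m/16$ is a multiple of $(d\gamma^2)^{1/3}$ depending only on $p$ and $A$, (a) follows. ∎

*Proof of (b).* We use polynomial secret sharing (Shamir, 1979) to hide both the means and the number of samples needed to learn them.

**Step 1 (models).** Let the integer $b$ tend to infinity, and let $q$ be a power of two in $[b\log^2b,\,2b\log^2b)$. Set

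$$
K=q+1,\quad \bar k=\lceil b\log b\rceil,\quad \rho=\log^{-5}b,\quad \gamma=\frac{2b}{\rho^2},\quad N=\Big\lceil\frac{2(\bar k+1)}\rho\Big\rceil,\quad n=12\Lambda N .
$$

Then $n'=N$ and $Kn=O(b^2\log^4b/\rho)$. Also $d\le b^{1-c}$ for large $b$. It follows that

$$
\Psi+\sqrt{Kn}=o(b/\rho). \tag{10}
$$

Index the ordinary arms by the field $\mathbb F_q$. Fix an injection $\phi:\mathbb F_q\to(0,\rho]\cup[1-\rho,1]$ that sends half of the field to each interval. Given a polynomial $P$, arm $x$ pays $\phi(P(x))$ with probability $\rho$, and $0$ otherwise. We say that the arm is *revealed* once it has paid a nonzero reward. For $1\le k\le\bar k$, let $\mathcal F_k$ contain the instances with $\deg P<k$.

As a prior, draw $k\in\{1,\dots,\bar k\}$ with $\mathbb P(k>i)=(1-1/b)^i$ for $i<\bar k$, and then draw $P$ uniformly among the polynomials of degree less than $k$.

**Step 2 (any learner).** Given $k$, any $k$ values of $P$ are independent and uniform, and whether a pull pays zero is independent of $P$. Hence, while fewer than $k$ arms are revealed, the value of $P$ at each other arm is conditionally uniform. Up to the $k$-th revelation, the run can therefore be coupled with an ideal run in which all values are i.i.d. uniform. Let $S$ be the number of arms revealed in the ideal run. It is independent of $k$.

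An ordinary pull reveals an arm with probability at most $\rho$ and has gap at least $1-\rho$. The expected regret is thus at least $(1-\rho)\,\mathbb E\min\{S,k\}/\rho$.

If $S<k$, at least $q-\bar k$ arms remain unrevealed, and each has conditional expected absolute error at least $\rho(1-2\rho)/2$. Since $\|\cdot\|_p\ge\|\cdot\|_1$ and $\gamma\rho/2=b/\rho$, the prior average of $L_p$ is at least

$$
\frac{1-o(1)}\rho\,\mathbb E\big[\min\{S,k\}+b\,\mathbb I\{S<k\}\big]\ge(1-o(1))\frac b\rho . \tag{11}
$$

Indeed, given $S=i<\bar k$, the expectation equals $b\big(1-(1-1/b)^i\big)+b(1-1/b)^i=b$. Given $S\ge\bar k$, it equals $\mathbb Ek=(1-o(1))b$.

**Step 3 (the benchmarks).** The *baseline* estimate assigns $1$ to the control arm and $\rho/2$ to the others. Its error term is at most $b/\rho$.

Alternatively, a procedure that knows $k$ can reveal $k$ arms in turn and interpolate $P$. This takes $k/\rho$ pulls in expectation. By Chebyshev's inequality, $N$ pulls suffice to reveal $\bar k+1$ arms with probability $1-o(1)$, and on failure the procedure returns the baseline. So, uniformly in $k$,

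$$
V_{n'}(\mathcal F_k)\le\big(\min\{k,b\}+o(b)\big)/\rho .
$$

The explorer reveals arms in a fixed order. It publishes the baseline until the $i\ge2$ revealed values first fit a polynomial of degree less than $i-1$. From then on, it publishes the means given by that polynomial and pulls the control arm.

Under the prior, a fit at some $i\le k$ has probability at most $\bar k/q=o(1)$. Otherwise the fit at $i=k+1$ recovers $P$. Every published estimate has error term at most $2b/\rho$, so premature fits and unfinished runs contribute $o(b/\rho)$. The oracle may stop at time $0$ if $k>b$, and otherwise at revelation $k+1$ or time $N$, whichever comes first.

The prior averages of both $V_{n'}(\mathcal F_k)$ and $\mathrm{OPT}$ are therefore at most

$$
\frac{\mathbb E\min\{k,b\}+o(b)}\rho=\Big(1-\frac1e+o(1)\Big)\frac b\rho .
$$

Since $A(1-1/e)<1$, either guarantee in (b) would contradict (10) and (11) for large $b$. ∎
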